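\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Regret}{\mathfrak{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\eps}{\varepsilon}

\title{Neural Dueling Bandits:\\ A Short Analysis by Comparing Loss Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural dueling bandits learn a non-linear reward function from pairwise preferences. \citet{verma25} gave a confidence bound for the trained network and deduced regret bounds for two algorithms, NDB-UCB and NDB-TS. However, their analysis has to track the gradients of the network as its parameters move. We give a short proof that compares loss values along one line segment instead. It keeps the confidence radius and the constant in the UCB regret bound, and it drops their additive error terms. The Thompson sampling bound follows without saturated arms. The original proof uses a curvature inequality that its stated assumption does not imply. We make this inequality explicit and show that the confidence and UCB bounds are false without it. We also give two ways to guarantee the required curvature.
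\end{abstract}

\section{Introduction}

In a contextual dueling bandit problem \citep{saha21,bengs22}, a learner repeatedly offers two arms and is told which one is preferred. The model suits applications, such as ranking and recommendation, in which people compare options more readily than they score them. To handle non-linear rewards, \citet{verma25} train a wide neural network (NN) on these comparisons with the cross-entropy loss. Their main result is a confidence bound for reward differences (their Theorem~1), together with the resulting regret guarantees for an upper confidence bound (UCB) algorithm and a Thompson sampling (TS) algorithm (their Theorems~2 and~3).

Their proof starts from the equation stating that the gradient of the training loss vanishes. This equation contains the gradients of the trained NN, whereas the confidence ellipsoid is built from the gradients at initialization. Connecting the two requires bounds on the size and the drift of the gradients, an auxiliary vector-valued map, and two residual vectors that are estimated separately. In total, the confidence bound takes eight lemmas, and TS takes six more.

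In this paper, we obtain all three results from two short lemmas. The trained NN \emph{nearly minimizes an ordinary regularized logistic regression objective}, and a near-minimizer can be located by differentiating a function of one variable. Gradient norms, gradient drift and the residual vectors are not needed. For TS, we use the fact that the first arm always receives the score zero, so the winning score is non-negative. We import two standard facts about randomly initialized networks and the self-normalized martingale inequality. The original proof relies on all three as well, and none of them concerns a trained network or regret.

The original statements need one correction. Their constant $\kappa_\mu$ bounds the slope of the link function at the \emph{true} reward differences, but their proof uses it \emph{between the true and the fitted} differences. We prove the theorems with this inequality stated as a condition. We do not prove them as literally printed: Proposition~\ref{prop:counter} shows that the printed Theorems~1 and~2 are false. Finally, Proposition~\ref{prop:repair} removes the condition, either by running the same algorithms with a smaller curvature parameter, or by keeping $\kappa_\mu$ and giving the loss quadratic tails.

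\section{Problem Setting}

\textbf{Contextual dueling bandits.}~
We work in the setting of \citet{verma25}. The sets $\cX_1,\dots,\cX_T\subset\cX\subset\mathbb{R}^d$ are fixed in advance, and each contains $K$ context-arm feature vectors (arms, for short). In round $t$, the learner picks $x_{t,1},x_{t,2}\in\cX_t$, which may coincide, and observes $y_t\in\{0,1\}$.

\medskip\noindent\textbf{Stochastic preference model.}~
There is an unknown reward function $f$ such that, given the past and the selected pair, $y_t=1$ with probability $\mu(f_t)$. Here $f_t\doteq f(x_{t,1})-f(x_{t,2})$ and $\mu(a)\doteq 1/(1+e^{-a})$. We write $\kappa_\mu\doteq\inf_{x,x'\in\cX}\dot\mu(f(x)-f(x'))$ and assume $\kappa_\mu>0$.

\medskip\noindent\textbf{Performance measure.}~
Let $x_t^\star$ maximize $f$ on $\cX_t$. We bound the average regret
\[
\Regret_T\doteq\sum_{t=1}^T\Big[f(x_t^\star)-\tfrac12\big(f(x_{t,1})+f(x_{t,2})\big)\Big].
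\]
The weak regret counts only the better arm of each pair, so it obeys the same bounds.

\section{Neural Dueling Bandits}

We recall the estimator and the algorithms of \citet{verma25}. They take a regularization parameter $\lambda>0$, a confidence level $\delta\in(0,1)$, and a curvature parameter $\kappa\in(0,1]$. The original choice is $\kappa=\kappa_\mu$.

\subsection{Reward Function Estimation Using Neural Network}

The NN has depth $L\ge2$ and width $m$, and it is normalized and initialized as in \citet{zhou20}:
\[
h(x;\theta)=\sqrt m\,W_L\,\mathrm{ReLU}\big(W_{L-1}\cdots\mathrm{ReLU}(W_1x)\big).
\]
At the initial point $\theta_0$, each $W_l$ with $l<L$ is block diagonal, with two identical blocks of independent $\mathcal N(0,4/m)$ entries. The last layer is $W_L=(w^\top,-w^\top)$, where $w$ has independent $\mathcal N(0,2/m)$ entries. We rescale the parameters and the features by setting
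\[
u\doteq\sqrt m(\theta-\theta_0),\qquad h_u(x)\doteq h(x;\theta),\qquad \psi(x)\doteq\nabla_\theta h(x;\theta_0)/\sqrt m .
\]
Let $\ell(a,y)\doteq\log(1+e^a)-ya$ be the cross-entropy loss. The training objective in round $t$, multiplied by $m$, is
\[
J_t(u)\doteq\sum_{s<t}\ell\big(h_u(x_{s,1})-h_u(x_{s,2}),y_s\big)+\frac\lambda2\norm{u}_2^2 .
\]
The trained parameter $u_t=\sqrt m(\theta_t-\theta_0)$ is obtained by minimizing $J_t$. We only need
\begin{equation}\label{eq:train}
J_t(u_t)\le\min_u J_t(u)+\kappa/16 .
\end{equation}
This also covers every stationary point whose loss is at most the initial loss (Remark~\ref{rem:stationary}).

\subsection{Neural Dueling Bandit Algorithms}

Let $\bH$ be the neural tangent kernel (NTK) matrix of the $TK$ arms, defined in Appendix~\ref{app:ucb}. Let $\bh$ be the vector of their rewards, and let $B\ge\sqrt{2\bh^\top\bH^{-1}\bh}$. Put
\[
z_t\doteq\psi(x_{t,1})-\psi(x_{t,2}),\qquad
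V_t\doteq\frac\lambda\kappa I+\sum_{s\le t}z_sz_s^\top,\qquad
\dt\doteq\log\det\Big(I+\frac\kappa\lambda\bH'\Big),
\]
where $\bH'$ is the sum of $(\psi(x)-\psi(x'))(\psi(x)-\psi(x'))^\top$ over all $t\le T$ and all pairs of arms $x,x'\in\cX_t$. The confidence width is
\[
w_t(x,x')\doteq\gamma\norm{\psi(x)-\psi(x')}_{V_{t-1}^{-1}},\qquad
\gamma\doteq\beta_T+B\sqrt{\lambda/\kappa}+1,\qquad
\beta_T\doteq\frac1\kappa\sqrt{\dt+2\log(1/\delta)} .
\]
In the original notation, $w_t=\nu_T\sigma_{t-1}$ with $\nu_T\doteq\gamma\sqrt{\kappa/\lambda}$. Both algorithms take as $x_{t,1}$ a maximizer of $h(\cdot;\theta_t)$ on $\cX_t$.

\medskip\noindent\textbf{UCB-based algorithm.}~
NDB-UCB takes as $x_{t,2}$ a maximizer of $h(x;\theta_t)+w_t(x,x_{t,1})$ over $x\in\cX_t$.

\medskip\noindent\textbf{TS-based algorithm.}~
NDB-TS draws a score from $\mathcal N\big(h(x;\theta_t)-h(x_{t,1};\theta_t),\,w_t(x,x_{t,1})^2\big)$ for each $x\in\cX_t$, and takes as $x_{t,2}$ an arm with the highest score.

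\subsection{Regret Analysis}

We make the assumptions of \citet{verma25} throughout.

\begin{assu}\label{assu:main}
We have $\bH\succeq\lambda_0I$ for some $\lambda_0>0$. Every arm $x$ satisfies $|f(x)|\le1$ and $\norm{x}_2=1$, and its coordinates satisfy $x_j=x_{j+d/2}$ for $j\le d/2$.
\end{assu}

The last property gives $h(x;\theta_0)=0$. We also assume throughout that $m$ exceeds the polynomial in \eqref{eq:width}. The mean-value step in Lemma~7 of \citet{verma25} bounds $\dot\mu$ from below at an unspecified point between the true and the fitted parameter. The condition used there is
\begin{equation}\tag{C}\label{eq:C}
\dot\mu\ge\kappa\ \text{ on the interval between } f_s \text{ and } \ip{z_s}{u_t},\qquad\text{for all } s<t\le T .
\end{equation}

\begin{thm}\label{thm:conf}
With probability at least $1-\delta$, condition \eqref{eq:C} implies that
\[
\big|[f(x)-f(x')]-[h(x;\theta_t)-h(x';\theta_t)]\big|\le w_t(x,x')
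\]
for all $x,x'\in\cX_t$ and $t\le T$.
\end{thm}

Let $c_0$ be an upper bound on $\norm{\psi(x)-\psi(x')}_2^2$ for $x,x'\in\cX_t$ and $t\le T$. As in the original proof, we take $c_0\ge1$.

\begin{thm}[NDB-UCB]\label{thm:ucb}
Let $\lambda>\kappa$. With probability at least $1-\delta$, condition \eqref{eq:C} implies that
\[
\Regret_T\le\frac32\Big(\beta_T+B\sqrt{\lambda/\kappa}+1\Big)\sqrt{2c_0T\dt}.
\]
\end{thm}

\begin{thm}[NDB-TS]\label{thm:ts}
Let $\lambda>\kappa$ and $\delta'\doteq\delta^2(1-\delta)/2$. With probability at least $1-\delta$, condition \eqref{eq:C} implies that
\[
\Regret_T\le11\sqrt{2\log(KT/\delta')}\,\Big(\beta_T+B\sqrt{\lambda/\kappa}+1\Big)\sqrt{2c_0T\dt}+20\log(1/\delta').
\]
\end{thm}

For $\kappa=\kappa_\mu$, Theorems~\ref{thm:conf} and~\ref{thm:ucb} give the original bounds without their additive terms $2\eps'_{m,t}$ and $1$. Both regret bounds have the original order $\widetilde O\big((\sqrt{\dt}/\kappa_\mu+B\sqrt{\lambda/\kappa_\mu})\sqrt{T\dt}\big)$.

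\subsection{Proof Sketch}

Replacing $h_u(x)$ by $\ip{\psi(x)}{u}$ turns $J_t$ into the convex objective
\begin{equation}\label{eq:F}
F_t(u)\doteq\sum_{s<t}\ell\big(\ip{z_s}{u},y_s\big)+\frac\lambda2\norm{u}_2^2 .
\end{equation}
Since $\ell$ is Lipschitz, the two objectives are close, and $u_t$ minimizes $F_t$ with an error below $\kappa/8$. Now move from the true parameter towards $u_t$ at unit speed in the $V_{t-1}$-norm. After a distance $r$, the slope of $F_t$ is at least $\kappa(r-\rho)$, where $\rho\doteq\gamma-1$. Between the distances $\rho$ and $\rho+\frac12$, the objective would therefore rise by at least $\kappa/8$, so we must reach $u_t$ earlier. The remaining $\frac12$ in $\gamma$ absorbs the error of linearizing the prediction. Appendices~\ref{app:ucb} and~\ref{app:ts} contain the complete proofs.

\section{Further Implications of Our Analysis}

\subsection{The Curvature Condition}

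The definition of $\kappa_\mu$ cannot stand in for \eqref{eq:C}. A short run of unlucky comparisons can push the fitted difference into the flat part of the sigmoid, after which NDB-UCB stops exploring.

\begin{prop}\label{prop:counter}
Let $n$ be a sufficiently large integer, $T=25^n$, $\delta=1/T$, $K=L=2$ and $\lambda=1$. There is an instance satisfying Assumption~\ref{assu:main} on which, for all sufficiently large $m$, NDB-UCB with $\kappa=\kappa_\mu$ and exact minimization behaves as follows. With probability at least $\sqrt\delta$,
\[
\Regret_T\ge T/3,\qquad\text{while}\qquad \dt=O(\log T)\quad\text{and}\quad B,\ c_0,\ 1/\kappa_\mu=O(1).
\]
\end{prop}

On this instance, the printed Theorem~2 of \citet{verma25} asserts regret $O(\sqrt T\log T)$ with probability $1-\delta$, so it is false. Their Theorem~1 implies that regret bound, so it is false too. The example makes no claim about NDB-TS. Either of the following changes repairs the statements.

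\begin{prop}\label{prop:repair}
\emph{(i)} Theorems~\ref{thm:conf}--\ref{thm:ts} hold with \eqref{eq:C} replaced by $\kappa(1+\sqrt{c_0}\,\nu_T)\le\kappa_\mu$.

\emph{(ii)} Suppose that the NN is trained with the loss
\[
\bar\ell(a,y)\doteq\log2+\int_0^a(\bar\mu(b)-y)\,db,\qquad\text{where}\quad\bar\mu(a)\doteq\frac12+\int_0^a\max\{\dot\mu(b),\kappa_\mu\}\,db .
\]
Then Theorems~\ref{thm:conf}--\ref{thm:ts} hold with $\kappa=\kappa_\mu$ and without condition \eqref{eq:C}, provided that the $T^{10}$ term of \eqref{eq:width} is multiplied by $(1+\sqrt{c_0T/\lambda})^6$.
\end{prop}

The inequality in (i) involves neither the feedback nor the trained NN. It holds for all small $\kappa$, because $\kappa\nu_T\to0$ as $\kappa\to0$. If $\lambda>\kappa$ and $\lambda\kappa\ge\dt+2\log(1/\delta)$, then $\nu_T\le B+2$, so $\kappa=\kappa_\mu/(1+\sqrt{c_0}(B+2))$ suffices. The loss in (ii) equals the cross-entropy on the whole range of true reward differences. Both propositions are proved in Appendix~\ref{app:curv}, which the main proof does not use.

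\subsection{Other Preference Models}

The proofs of Theorems~\ref{thm:conf}--\ref{thm:ts} use only that $\mu$ is a continuously differentiable distribution function, $\partial_a\ell(a,y)=\mu(a)-y$, $\ell\ge0$, and $\ell(0,y)\le1$. They therefore apply to the standard Gaussian and Laplace links, with $\ell(a,0)=\int_{-\infty}^a\mu$ and $\ell(a,1)=\int_a^\infty(1-\mu)$. For a general link, this is the loss whose first-order condition is used by \citet{verma25}.

\section{Related Work}

\textbf{Neural Dueling and Logistic Bandits.}~
The algorithms, the form of the bounds and the step from confidence to UCB regret are due to \citet{verma25}. Their confidence bound is reused for active feedback collection by \citet{verma25b}, and \citet{wang26} extend the decomposition of the gradient error to delayed feedback. \citet{bae26} define the curvature over a ball of parameters and improve the dependence on it, using different algorithms and a new Bernstein-type inequality. \citet{oh25} explore only in the last layer and obtain a smaller width under a different reward model. We aim at a shorter analysis of the original algorithms and do not recover these improvements.

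\medskip\noindent\textbf{Generalized Linear Models.}~
Locating a minimizer from uniform closeness of objectives and convexity along rays is a classical method \citep{hjort93}. Our Lemma~\ref{lem:ray} is a quantitative instance of it. Confidence sets described by loss values appear in \citet{abeille21} and \citet{lee24}. It is well known that curvature must be controlled at the estimate, for example by projection \citep{filippi10} or by initial exploration \citep{li17}. The self-concordance inequality and the large regularizer that accompany Proposition~\ref{prop:repair}(i) come from \citet{faury20}. The linear extension of the link in part (ii) is a familiar device in this literature.

\medskip\noindent\textbf{Thompson Sampling.}~
The saturated-arm method of \citet{agrawal13} is followed by \citet{chowdhury17}, \citet{zhang21} and \citet{verma25}. \citet{abeille17} avoid it in linear bandits by charging the regret to optimistic samples. We use the same principle. In the dueling setting it reduces to a pathwise inequality, because the greedy arm has score zero.

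\section{Conclusion}

We derived the confidence and regret bounds for neural dueling bandits from a comparison of two objectives and a one-dimensional convexity argument. The proof uses the curvature of the link in a single step, and a counterexample shows that curvature at the true rewards alone is not enough. Like the original analysis, ours needs a very wide network and knowledge of $B$ and $\dt$. It would be interesting to find the smallest valid confidence radius for the unmodified cross-entropy loss with constant $\lambda$.

\appendix

\section{Theoretical Analysis for NDB-UCB}\label{app:ucb}

For unit vectors $x,x'$, put $\Sigma^{(1)}=\Theta^{(1)}=\ip{x}{x'}$. Given standard normal variables $\xi,\xi'$ that are jointly Gaussian with correlation $\Sigma^{(l)}$, put
\[
\Sigma^{(l+1)}=2\,\mathbb E[\mathrm{ReLU}(\xi)\,\mathrm{ReLU}(\xi')],\qquad
\Theta^{(l+1)}=2\,\Theta^{(l)}\,\mathbb P(\xi\ge0,\xi'\ge0)+\Sigma^{(l+1)} .
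\]
The NTK is $k(x,x')\doteq(\Theta^{(L)}+\Sigma^{(L)})/2$, and $\bH$ is its Gram matrix on the $TK$ arms. Let $\Psi$ be the matrix whose columns are the features $\psi(x)$ of these arms, and let $G\doteq\Psi^\top\Psi$. We use three published results. In them, $\alpha\in(0,1)$ and the $C_i$ are absolute constants.

\begin{fact}[{\citealp[Lemma~B.1 and the proof of Lemma~5.1]{zhou20}; after \citealp{arora19}}]\label{fact:gram}
If $m\ge C_0T^4K^4L^6\log(T^2K^2L/\alpha)/\lambda_0^4$, then $G\succeq\bH/2$ with probability at least $1-\alpha$.
\end{fact}

\begin{fact}[{\citealp[Lemma~B.4]{zhou20}; after \citealp{cao19}}]\label{fact:lin}
Suppose that
\[
C_1m^{-1}L^{-3/2}\log^{3/2}(TKL^2/\alpha)\le R\le C_2\sqrt m\,L^{-6}(\log m)^{-3/2}.
\]
With probability at least $1-\alpha$, for all arms $x$ and all $u,u'$ of norm at most $R$,
\[
\big|h_u(x)-h_{u'}(x)-\ip{\nabla_{u'}h_{u'}(x)}{u-u'}\big|\le\eps\doteq C_3R^{4/3}L^3m^{-1/6}\sqrt{\log m}.
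\]
In particular, $u'=0$ gives $|h_u(x)-\ip{\psi(x)}{u}|\le\eps$.
\end{fact}

\begin{fact}[{\citealp[Theorem~1]{abbasi11}}]\label{fact:self}
Let $(z_s)$ be predictable vectors, and let $(\eta_s)$ be adapted and conditionally $\sigma$-sub-Gaussian. Let $V_t=V_0+\sum_{s\le t}z_sz_s^\top$ for a fixed $V_0\succ0$. With probability at least $1-\alpha$, for all $t\ge0$,
\[
\Big\|\sum_{s\le t}\eta_sz_s\Big\|_{V_t^{-1}}^2\le\sigma^2\Big(\log\frac{\det V_t}{\det V_0}+2\log\frac1\alpha\Big).
\]
\end{fact}

With $\iota\doteq\log(4TKL/\delta)$ and a large absolute constant $C$, our conditions on the width are
\begin{equation}\label{eq:width}
\begin{split}
m&\ge C\big(T^4K^4L^6\lambda_0^{-4}\,\iota+\sqrt{\lambda/T}\,\iota^{3/2}\big),\\
m(\log m)^{-3}&\ge C\big(TL^{12}\lambda^{-1}+T^{10}L^{18}\kappa^{-6}\lambda^{-4}+T^4L^{18}\kappa^{-3}\lambda^{-1}\lambda_0^{-3}\big).
\end{split}
\end{equation}
They make Facts~\ref{fact:gram} and~\ref{fact:lin} applicable with $\alpha=\delta/4$ and $R\doteq2\sqrt{T/\lambda}$.\footnote{The term with $\sqrt{\lambda/T}$ is the lower restriction on $R$ in Fact~\ref{fact:lin}. \citet{verma25} do not list it, but they apply that result at the same radius and so need it too; compare Condition~4.1 of \citet{zhang21}. For fixed $L,\kappa,\lambda$, the width in \eqref{eq:width} is $\widetilde O(T^{10}+T^4K^4\lambda_0^{-4})$, which is within their requirement.} Substituting $R$ into the formula for $\eps$, they also give
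\begin{equation}\label{eq:eps}
\eps\le\frac{\kappa}{64T}\qquad\text{and}\qquad\eps\le\frac14\sqrt{\frac{\kappa\lambda_0}{\lambda}} .
\end{equation}

Since $\sum_{s\le T}z_sz_s^\top\preceq\bH'$, we have
\begin{equation}\label{eq:det}
\log(\det V_t/\det V_0)\le\dt\qquad\text{for all } t\le T.
\end{equation}
The noise $y_s-\mu(f_s)$ is conditionally centered and lies in an interval of length one. By Hoeffding's lemma, it is $\frac12$-sub-Gaussian. We apply Fact~\ref{fact:self} conditionally on $\theta_0$, with $\alpha=\delta^4$. With probability at least $1-\delta^4$, the vectors $S_t\doteq\sum_{s<t}(y_s-\mu(f_s))z_s$ satisfy
\begin{equation}\label{eq:noise}
\norm{S_t}_{V_{t-1}^{-1}}\le\sqrt{\dt/4+2\log(1/\delta)}\le\kappa\beta_T\qquad\text{for all } t\le T.
\end{equation}
Let $\cE$ be the event on which \eqref{eq:noise} and the conclusions of Facts~\ref{fact:gram} and~\ref{fact:lin} hold. As $(1-\delta/2)(1+\delta)\ge1$,
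\begin{equation}\label{eq:prob}
\mathbb P(\cE)\ge(1-\delta/2)(1-\delta^4)\ge(1-\delta)(1+\delta^2)=1-\delta+2\delta' .
\end{equation}
The rest of this appendix is a deterministic argument on $\cE$.

\subsection{Theoretical Guarantee about the Neural Network}

The vector $u_*\doteq\Psi G^{-1}\bh$ satisfies $\Psi^\top u_*=\bh$ and $\norm{u_*}_2^2=\bh^\top G^{-1}\bh\le B^2$. Thus $f(x)=\ip{\psi(x)}{u_*}$ for every arm $x$, and $f_s=\ip{z_s}{u_*}$. Recall the convex objective $F_t$ from \eqref{eq:F}.

\begin{lem}\label{lem:near}
We have $\norm{u_t}_2\le R$ and $F_t(u_t)<\min_uF_t(u)+\kappa/8$.
\end{lem}

\begin{proof}
Let $\bar u$ minimize $F_t$. Both $J_t$ and $F_t$ are at most $T$ at the origin, so $J_t(u_t)\le2T$ and $F_t(\bar u)\le2T$. Both dominate $\frac\lambda2\norm{u}_2^2$, so $u_t$ and $\bar u$ lie in the ball of radius $R$. Since $\ell(\cdot,y)$ is $1$-Lipschitz, Fact~\ref{fact:lin} and \eqref{eq:eps} give $|J_t-F_t|\le2(t-1)\eps<\kappa/32$ on this ball. By \eqref{eq:train},
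\[
F_t(u_t)<J_t(u_t)+\frac{\kappa}{32}\le J_t(\bar u)+\frac{3\kappa}{32}<F_t(\bar u)+\frac\kappa8 .\qedhere
\]
\end{proof}

\subsection{Proof of Confidence Ellipsoid}

Fix $t$, and write $V\doteq V_{t-1}$ and $\rho\doteq\beta_T+B\sqrt{\lambda/\kappa}=\gamma-1$.

\begin{lem}\label{lem:ray}
Under \eqref{eq:C}, we have $\norm{u_t-u_*}_V<\rho+\frac12$.
\end{lem}

\begin{proof}
Suppose instead that $u_t=u_*+r_0v$ with $\norm{v}_V=1$ and $r_0\ge\rho+\frac12$. Put $b_s\doteq\ip{z_s}{v}$ and $\varphi(r)\doteq F_t(u_*+rv)$. For $0\le r\le\rho+\frac12$, condition \eqref{eq:C} gives
\begin{equation}\label{eq:slope}
b_s\big(\mu(f_s+rb_s)-\mu(f_s)\big)\ge\kappa rb_s^2\qquad\text{for all } s<t.
\end{equation}
By \eqref{eq:noise} and $V\succeq(\lambda/\kappa)I$, we have $\norm{S_t-\lambda u_*}_{V^{-1}}\le\kappa\beta_T+B\sqrt{\lambda\kappa}=\kappa\rho$. For these $r$, therefore,
\[
\varphi'(r)=\underbrace{\sum_{s<t}b_s\big(\mu(f_s+rb_s)-\mu(f_s)\big)+\lambda r\norm{v}_2^2}_{\ge\,\kappa r\norm{v}_V^2\,=\,\kappa r}\;-\;\ip{S_t-\lambda u_*}{v}\ \ge\ \kappa(r-\rho).
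\]
Integrating gives $\varphi(\rho+\frac12)\ge\varphi(\rho)+\kappa/8$. Being convex, $\varphi$ keeps increasing beyond $\rho+\frac12$. Hence $F_t(u_t)=\varphi(r_0)\ge\min_uF_t(u)+\kappa/8$, which contradicts Lemma~\ref{lem:near}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
The case $x=x'$ is trivial. Otherwise, put $z\doteq\psi(x)-\psi(x')$. By Fact~\ref{fact:lin} and the two lemmas, the estimation error is at most
\[
|\ip{z}{u_*-u_t}|+2\eps\le(\rho+\tfrac12)\norm{z}_{V^{-1}}+2\eps .
\]
It remains to absorb $2\eps$. Let $z^\perp$ be the component of $z$ orthogonal to the span of the features of earlier rounds. Then $z^\perp=\Psi c$ for a vector $c$ with entries $1$ and $-1$ at $x$ and $x'$, so $\|z^\perp\|_2^2=c^\top Gc\ge\lambda_0$. The matrix $V$ preserves that span and acts as $\lambda/\kappa$ on its orthogonal complement. By \eqref{eq:eps}, it follows that $\norm{z}_{V^{-1}}\ge\sqrt{\kappa\lambda_0/\lambda}\ge4\eps$. The error is thus at most $(\rho+1)\norm{z}_{V^{-1}}=w_t(x,x')$.
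\end{proof}

\begin{rem}\label{rem:stationary}
On $\cE$, every stationary point $u_t$ with $J_t(u_t)\le J_t(0)$ satisfies \eqref{eq:train}. Indeed, $u_t$ and the minimizers of $J_t$ lie in the ball of radius $R$. Replace the NN in $J_t$ by its first-order expansion at $u_t$. The new objective is convex and stationary at $u_t$, so its minimum is $J_t(u_t)$. By Fact~\ref{fact:lin}, it is within $2T\eps\le\kappa/32$ of $J_t$ on the ball.
\end{rem}

\subsection{Regret Analysis}

Put $q_t\doteq\norm{z_t}_{V_{t-1}^{-1}}^2$. Since $\lambda>\kappa$, we have $q_t\le c_0$, and hence $q_t\le(1+q_t)\log(1+q_t)\le2c_0\log(1+q_t)$. Also, $1+q_t=\det V_t/\det V_{t-1}$. By Cauchy--Schwarz and \eqref{eq:det}, the widths $\omega_t\doteq w_t(x_{t,2},x_{t,1})=\gamma\sqrt{q_t}$ of the pairs played by either algorithm satisfy the elliptical potential bound
\begin{equation}\label{eq:potential}
\sum_{t\le T}\omega_t\le\gamma\sqrt{2c_0T\dt}.
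\end{equation}
We measure rewards relative to the first arm:
\[
\Delta_t(x)\doteq f(x)-f(x_{t,1}),\qquad\widehat\Delta_t(x)\doteq h(x;\theta_t)-h(x_{t,1};\theta_t)\le0 .
\]
The regret in round $t$ is $\Delta_t(x_t^\star)-\frac12\Delta_t(x_{t,2})$, and Theorem~\ref{thm:conf} gives $|\Delta_t(x)-\widehat\Delta_t(x)|\le w_t(x,x_{t,1})$.

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
The choice of $x_{t,2}$ gives $\Delta_t(x_t^\star)\le\widehat\Delta_t(x_t^\star)+w_t(x_t^\star,x_{t,1})\le\widehat\Delta_t(x_{t,2})+\omega_t$. Also, $\Delta_t(x_{t,2})\ge\widehat\Delta_t(x_{t,2})-\omega_t$. The regret in round $t$ is therefore at most $\frac12\widehat\Delta_t(x_{t,2})+\frac32\omega_t\le\frac32\omega_t$. Now sum and use \eqref{eq:potential}.
\end{proof}

\section{Theoretical Analysis for NDB-TS}\label{app:ts}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Write the score of $x$ as $\widehat\Delta_t(x)+w_t(x,x_{t,1})\,\xi_{t,x}$, where $\xi_{t,x}$ is standard normal and independent of the past. Put $D_t\doteq\Delta_t(x_t^\star)\in[0,2]$, which is determined before these variables are drawn. Let $I_t$ be the indicator of $\xi_{t,x_t^\star}\ge1$, an event of probability $p>0.1586$. By concavity of $1-e^{-a}$ on $[0,1]$,
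\[
\mathbb E\big[e^{-D_tI_t/2}\mid\text{past}\big]=1-p(1-e^{-D_t/2})\le1-p(1-e^{-1})D_t/2\le e^{-D_t/20}.
\]
Hence $\prod_{t\le T}e^{D_t/20-D_tI_t/2}$ has mean at most one. By Markov's inequality and by the Gaussian tail bound, respectively, each of the following fails with probability at most $\delta'$:
\begin{equation}\label{eq:tsevents}
\sum_tD_t\le10\sum_tD_tI_t+20\log\frac1{\delta'},\qquad\qquad\max_{t,x}\xi_{t,x}\le c\doteq\sqrt{2\log\frac{KT}{\delta'}} .
\end{equation}
By \eqref{eq:prob}, the event $\cE$ and \eqref{eq:tsevents} hold together with probability at least $1-\delta$. Assume that they and \eqref{eq:C} hold.

The arm $x_{t,1}$ has score zero, so the winning score $M_t$ satisfies
\[
0\le M_t\le\widehat\Delta_t(x_{t,2})+c\,\omega_t\le c\,\omega_t .
\]
This has two consequences. First, $-\Delta_t(x_{t,2})\le-\widehat\Delta_t(x_{t,2})+\omega_t\le(c+1)\omega_t$. Second, if $I_t=1$, then the score of $x_t^\star$ is at least $D_t$, so $D_tI_t\le M_t\le c\,\omega_t$. Therefore
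\[
\Regret_T=\sum_t\Big(D_t-\tfrac12\Delta_t(x_{t,2})\Big)\le\Big(10c+\frac{c+1}2\Big)\sum_t\omega_t+20\log\frac1{\delta'} .
\]
Since $c\ge1$, the claim follows from \eqref{eq:potential}.
\end{proof}

\section{Theoretical Analysis of the Curvature Condition}\label{app:curv}

\subsection{Proof of Proposition~\ref{prop:counter}}

\textbf{The instance.}~
Take $d=4$, and fix two orthogonal points $x^+,x^-$ on the circle of unit vectors with $x_j=x_{j+2}$. Let
\[
f(x)\doteq\frac{k(x,x^+)-k(x,x^-)}{2k(x^+,x^+)-2k(x^+,x^-)},\qquad\text{so that}\quad f(x^\pm)=\pm\tfrac12 .
\]
Let $\cX_t=\{x_t^+,x_t^-\}$ and $\cX=\bigcup_t\cX_t$. The $2T$ points lie on the circle, no two are parallel, and $x_t^\pm$ is within distance $\zeta$ of $x^\pm$. For non-parallel inputs, $\bH$ is positive definite \citep[Theorem~3.1]{du19}. The number $\bh^\top\bH^{-1}\bh$ is the least squared norm of an interpolant of $\bh$ in the reproducing kernel Hilbert space of $k$. We may therefore take the absolute constant $B=\sqrt2\norm{f}_k$.

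We fix $n$, then take $\zeta$ small, and then take $m$ large. Below, $o(1)$ denotes a quantity that the last two choices make arbitrarily small, uniformly over rounds and histories. The constants in $O(\cdot)$ are absolute. By continuity, $f(x_t^\pm)=\pm\frac12+o(1)$. Thus Assumption~\ref{assu:main} holds and $\kappa_\mu=\dot\mu(1)+o(1)$.

For $L=2$, the inner product $\ip{\psi(x)}{\psi(x')}$ is an average of $m/2$ independent copies of an integrable variable. The law of this variable does not depend on $m$, and its mean is continuous in $(x,x')$. Put $v_t\doteq\psi(x_t^-)-\psi(x_t^+)$. By the law of large numbers, with probability at least $\frac12$ over $\theta_0$, Fact~\ref{fact:lin} holds with $\eps=o(1)$ and
\[
\ip{v_s}{v_t}=q+o(1)\qquad\text{for all } s,t\le T .
\]
Here $q$ is an absolute constant, which is positive by Fact~\ref{fact:gram} applied to $\{x^+,x^-\}$. Fix such a $\theta_0$. Then $\norm{v_t-v_1}_2=o(1)$, $c_0=O(1)$, and $\dt=\log(1+\kappa Tq)+o(1)=O(n)$. Consequently, $\gamma=O(\sqrt n)$.

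\medskip\noindent\textbf{The fitted difference.}~
Call a duel \emph{proper} if its two arms differ. Other duels add a constant to the loss and nothing to $V_t$. The first duel is proper, because $h(\cdot;\theta_1)=0$ and only the arm different from $x_{1,1}$ has a positive bonus.

Suppose that exactly $j\ge1$ proper duels precede round $t$, and that the worse arm won all of them. On the ball of radius $R$, and up to an additive constant, $J_t(u)$ is then within $o(1)$ of
\[
j\log\big(1+e^{-\ip{v_1}{u}}\big)+\tfrac12\norm{u}_2^2 .
\]
This function is $1$-strongly convex, so $u_t$ is within $o(1)$ of its minimizer. The minimizer solves $u=j\,\mu(-\ip{v_1}{u})\,v_1$. Taking the inner product with $v_1$, we get
\[
h(x_t^-;\theta_t)-h(x_t^+;\theta_t)=a_j+o(1),\qquad\text{where}\quad a_j(1+e^{a_j})=jq .
\]
Since $a_j\ge a_1>0$, the first arm in round $t$ is $x_t^-$.

\medskip\noindent\textbf{Exploration stops.}~
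Let $\bar v$ be the mean of $v_s$ over these $j$ duels. Then $j\,\bar v\bar v^\top\preceq V_{t-1}$ and $\norm{v_t-\bar v}_2=o(1)$, so $w_t(x_t^+,x_t^-)\le\gamma/\sqrt j+o(1)$. For $j=n$, this bonus is $O(1)$, whereas $a_n\to\infty$ as $n\to\infty$. For large $n$, the second arm is therefore also $x_t^-$ when $j=n$, and no further proper duel takes place.

The worse arm wins a proper duel with conditional probability $\mu(-1)+o(1)>\frac14$. Hence it wins all proper duels with overall probability at least $\frac12\,4^{-n}$, which is at least $5^{-n}=\sqrt\delta$ for $n\ge4$. On this event, $x_t^-$ is played in every round, so $\Regret_T\ge(\frac12-o(1))T\ge T/3$. \qed

\subsection{Proof of Proposition~\ref{prop:repair}}

Condition \eqref{eq:C} was used only to obtain \eqref{eq:slope}.

(i) Since $|\ddot\mu|\le\dot\mu$, we have $\dot\mu(f_s+b)\ge\kappa_\mu e^{-|b|}$ for all $b$. Integrating gives
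\[
b\big(\mu(f_s+b)-\mu(f_s)\big)\ge\kappa_\mu|b|\big(1-e^{-|b|}\big)\ge\frac{\kappa_\mu b^2}{1+|b|}.
\]
In Lemma~\ref{lem:ray}, we have $r\le\gamma$ and $\norm{v}_2\le\sqrt{\kappa/\lambda}$, so $|rb_s|\le\sqrt{c_0}\,\nu_T$. Taking $b=rb_s$ gives \eqref{eq:slope}.

(ii) The functions $\bar\mu$ and $\mu$ agree on the symmetric interval $\{\dot\mu\ge\kappa_\mu\}$, which contains every $f_s$. Thus $S_t$ is unchanged. The slope of $\bar\mu$ is at least $\kappa_\mu$ everywhere, so \eqref{eq:slope} holds with $\bar\mu$ in place of $\mu$.

It remains to check Lemma~\ref{lem:near}. The losses $\bar\ell$ and $\ell$ agree to first order at $a=0$, and $\partial_a^2\bar\ell\ge\partial_a^2\ell$. Hence $\bar\ell\ge\ell\ge0$, and $u_t$ and $\bar u$ again lie in the ball of radius $R$. On this ball, the arguments of the loss satisfy $|a|\le\sqrt{c_0}R+2\eps$, and so
\[
|\partial_a\bar\ell(a,y)|\le\tfrac12+\tfrac14|a|\le\Lambda\doteq1+\sqrt{c_0T/\lambda}.
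\]
The enlarged width gives $\eps\le\kappa/(64T\Lambda)$. Therefore $|J_t-F_t|<\kappa/32$ on the ball, as before. \qed

\end{document}
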